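# Minimax-Optimal Decentralized Learning in Noncooperative Games with Coupled Constraints and Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing learners often change the data they learn from while drawing on common resources. Yan and Cao (2024) modeled this situation as a decentralized game with decision-dependent distributions and coupled convex constraints, and stated $O(T^{3/4})$ bounds on performative regret and constraint violation. This paper determines the optimal regret rates for that game. We first identify the exact sensitivity threshold for sublinear worst-case regret. Below it, we give a decentralized algorithm with $O(\sqrt T)$ individual regret, $O(\log T)$ total regret, and $O(1/t)$ last-iterate mean-square error. Its constraint violation, counted without cancellation between rounds, is $O(\log T)$. The violation becomes $O(1)$ with smooth constraints or local proximal steps, and zero from a strictly feasible start. The regret and error rates match lower bounds that hold even for centralized algorithms.

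## 1 Introduction

A deployed model can alter the population that supplies its training data. Performative prediction (PP) describes this feedback by letting the data distribution depend on the decision (Perdomo et al., 2020). With several decision makers, the natural target is a performative stable equilibrium (PSE), where each player acts optimally for the data that the joint decision generates.

Yan and Cao (2024) added two practical features to this problem. The players share inequality constraints whose terms are private, and they communicate only with neighbors. Their main convergence result, Theorem 4.2, states regret and constraint violation of order $T^{3/4}$. Its condition on the performative effect tightens as players are added. This raises two questions. *How much performativity can the players tolerate? Do private constraints and local communication make learning statistically slower?* Our contributions are as follows.

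- We introduce a sensitivity index $\kappa$ and show that sublinear worst-case regret is attainable exactly when $\kappa$ is below the monotonicity modulus $\mu$. This enlarges the admissible sensitivities by a factor of up to $n$, the number of players.
- We develop an algorithm that improves both bounds with the same operations per round. With smooth constraints or local proximal steps, its expected violation is bounded over an infinite horizon. Its leading error constant is then arbitrarily close to the centralized minimax constant, for every network.
- We prove matching lower bounds. In particular, some player must incur expected regret of order $\sqrt T$ unless the violation is of that order, although the total regret can be logarithmic.

| | Yan and Cao (2024), as stated | This paper | Lower bound |
|---|---|---|---|
| Individual regret | $O(T^{3/4})$ | $O(\sqrt T)$ | $\Omega(\sqrt T)$ if violation is $o(\sqrt T)$ |
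| Total regret | $O(T^{3/4})$ | $O(\log T)$ | $\Omega(\log T)$ |
| Mean-square error | $O(T^{-1/2})$, time average | $O(1/t)$, every round | $\Omega(1/t)$ |
| Violation | $O(T^{3/4})$, with cancellation | $O(\log T)$, $O(1)$ or $0$, without cancellation | |

**Related Work:** Narang et al. (2023) obtained an $O(1/t)$ error for performative games with observable decisions and no shared constraints. Yao et al. (2026) treat strongly monotone stochastic variational inequalities with functional constraints and obtain $O(1/T)$ accuracy and infeasibility. Their method is centralized and solves a quadratic program over the joint decision. For decentralized stochastic aggregative games with nonlinear shared constraints, Du and Meng (2025) prove sublinear regret and violation and a rate for averaged decisions. We know of no earlier result that attains the optimal rates with private nonlinear constraints and neighbor communication, or that combines them with bounded violation in this setting. Appendix A discusses further work and credits the techniques we use. It also shows that the $T^{3/4}$ violation bound can fail for the algorithm printed by Yan and Cao (2024). Our proofs do not use that result.

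## 2 Problem Formulation

Player $i\in[n]$ chooses $\theta_i\in\Omega_i\subset\mathbb R^{d_i}$ and faces the problem

$$\min_{\theta_i\in\Omega_i}\ \mathrm{PR}_i(\theta):=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;\theta_i,\theta_{-i})\quad\text{subject to}\quad g(\theta):=\sum_{j=1}^n g_j(\theta_j)\preceq0. \tag{1}$$

Only player $i$ has access to $J_i$ and to $g_i:\Omega_i\to\mathbb R^m$. The maps $\mathcal D_i$ are unknown. Write $\Omega=\prod_i\Omega_i$ and $X=\{\theta\in\Omega:g(\theta)\preceq0\}$. All norms are Euclidean or spectral. We adopt the model of Yan and Cao (2024).

**Assumption 2.1.** For every $\xi$, the map $\theta\mapsto\mathrm{col}(\nabla_{\theta_i}J_i(\xi_i;\theta))$ is $\mu$-strongly monotone on $\Omega$, with $\mu>0$.

**Assumption 2.2.** For a row-stochastic matrix $\mathbf P=(p_{ij})$ and constants $\varepsilon_i\ge0$, the Wasserstein-1 distance satisfies
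$$\mathcal W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\varepsilon_i\Big(\sum_jp_{ij}\|\theta_j-\theta_j'\|^2\Big)^{1/2}.$$

**Assumption 2.3.** The sets $\Omega_i$ are compact and convex, $\Omega$ has diameter at most $D$, and $X\neq\emptyset$.

**Assumption 2.4.** Each $J_i$ is convex in $\theta_i$, and
$$\|\nabla_\theta J_i(\xi_i;\theta)-\nabla_\theta J_i(\xi_i';\theta')\|\le L_i(\|\xi_i-\xi_i'\|+\|\theta-\theta'\|).$$

**Assumption 2.5.** Each $g_i$ has convex components, is $G_g$-Lipschitz, and satisfies $\|g_i\|\le B$.

The constraints may be nonsmooth. In that case $\nabla g_i$ denotes a matrix whose rows are subgradients. We take $\|\nabla g_i\|\le G_g$, enlarging $G_g$ by a factor $\sqrt m$ if necessary.

## 3 Equilibrium of the PP-Game

Define
$$F_i(\theta):=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}\big[\nabla_{\theta_i}J_i(\xi_i;\theta)\big],\qquad F:=\mathrm{col}(F_1,\dots,F_n).$$

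**Definition 3.1 (Variational PSE).** A point $\theta^*\in X$ is a variational PSE if $\langle F(\theta^*),x-\theta^*\rangle\ge0$ for all $x\in X$.

By convexity, $\theta_i^*$ then minimizes
$$f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i(\theta^*)}J_i(\xi_i;x,\theta^*_{-i})$$
over the feasible deviations of player $i$. Shared constraints can create other stable points, at which players face different multipliers. The primal-dual formulation of Yan and Cao (2024) uses a common multiplier and therefore targets the variational one. We call it the PSE and write $F^*=F(\theta^*)$.

### 3.1 Existence and Uniqueness of PSE

Put $b_i:=L_i\varepsilon_i$ and define

$$\kappa:=\max_{x\in\mathbb R^n_+,\ \|x\|=1}\ \sum_{i}b_ix_i\Big(\sum_jp_{ij}x_j^2\Big)^{1/2},\qquad \alpha:=\mu-\kappa,$$

$$L:=\max\Big\{\mu,\ \Big(\sum_iL_i^2(1+\varepsilon_i)^2\Big)^{1/2}\Big\}.$$

**Theorem 3.2.** *Under Assumptions 2.1–2.5, if $\kappa<\mu$, then $F$ is $\alpha$-strongly monotone and $L$-Lipschitz, and there is exactly one variational PSE. Moreover,*

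$$\kappa\le\Big(\max_j\sum_ib_i^2p_{ij}\Big)^{1/2}\le\Big(\sum_ib_i^2\max_jp_{ij}\Big)^{1/2}\le\sum_ib_i\max_j\sqrt{p_{ij}}. \tag{2}$$

The proof is in Appendix B. Yan and Cao (2024) need the third quantity in (2) to be below $\mu$ for uniqueness, and the fourth for learning. If $b_i\equiv b$ and $\mathbf P$ is doubly stochastic, then $\kappa=b$, whereas the fourth quantity lies between $\sqrt n\,b$ and $nb$.

### 3.2 Distance Between PSE and NE

The same index sharpens their bound on the distance to a Nash equilibrium (NE). Suppose that $\mathrm{PR}_i$ is differentiable in $\theta_i$. A variational NE is an NE $\theta^{\rm ne}\in X$ with $\sum_i\langle\nabla_{\theta_i}\mathrm{PR}_i(\theta^{\rm ne}),x_i-\theta_i^{\rm ne}\rangle\ge0$ for all $x\in X$.

**Corollary 3.3.** *Under the conditions of Theorem 3.2, if each $J_i$ is $G_i$-Lipschitz in $\xi_i$, then every variational NE satisfies*
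$$\|\theta^{\rm ne}-\theta^*\|\le\frac1{\mu-\kappa}\Big(\sum_iG_i^2\varepsilon_i^2p_{ii}\Big)^{1/2}.$$

## 4 Computation of the PSE

In round $t$, player $i$ deploys $\theta_i^t$, receives one fresh sample from $\mathcal D_i(\theta^t)$, and may exchange one message with each neighbor. The network is connected and has a symmetric, doubly stochastic weight matrix $\mathbf A$. After replacing $\mathbf A$ by $(\mathbf I+\mathbf A)/2$ if necessary, we have $\beta:=\|\mathbf A-\mathbf 1\mathbf 1^\top/n\|<1$. We also write $\mathbf A$ for $\mathbf A\otimes\mathbf I_m$.

### 4.1 Algorithm Development

The algorithm runs in epochs of geometrically increasing length, with the deployed decision fixed within each epoch. The players estimate $F$, take a gradient step, and jointly approximate its projection onto $X$. To decentralize the projection, they introduce $z\in\mathbb R^{nm}$ and impose

$$\mathbf A^r\,\mathrm{col}(g_i(x_i))+s(\mathbf I-\mathbf A)z\preceq0. \tag{3}$$

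Adding the $n$ blocks of (3) gives $g(x)\preceq0$. Thus imperfect averaging never relaxes the constraint.

Each player uses a model $\hat g_i$ of its constraint function. The *linearized* model is $\hat g_i(x;x')=g_i(x')+\nabla g_i(x')(x-x')$. The *proximal* model is $\hat g_i(x;x')=g_i(x)$. Both are convex in $x$ and satisfy

$$\begin{aligned}&\hat g_i(x;x')\preceq g_i(x),\qquad \|\hat g_i(x;x')-g_i(x')\|\le G_g\|x-x'\|,\\ &\|g_i(x)-\hat g_i(x;x')\|\le\min\big\{2G_g\|x-x'\|,\ \tfrac H2\|x-x'\|^2\big\}.\end{aligned} \tag{4}$$

Here $H=0$ for the proximal model. For the linearized model, $H$ is a common Lipschitz constant of the $\nabla g_i$, or $H=\infty$ if there is none.

Fix $\omega\in(0,1/4]$ and set
$$\eta=\frac{\omega\alpha}{L^2},\qquad q=\eta\alpha,\qquad \tau=\frac{\omega q}3,\qquad N_k=\lceil3(1+q)^k\rceil.$$
In epoch $k$, with $N=N_k$, we use one of two schedules.

- **Schedule I** (any $H$): $r=1$, $s=\sqrt N$, $K=N$.
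- **Schedule II** ($H<\infty$): $r=\lceil(\log N)/(1-\beta)\rceil$, $s=1$, $K=\lceil\sqrt N\log^3N\rceil$.

In both cases, $M=G_g+2s$ and $Z=K(K+1)/2$.

---

**Algorithm 1.** Procedure at player $i$. Choose $\vartheta_i^1\in\Omega_i$. Throughout epoch $k=1,2,\dots$, deploy $\theta_i^t=\vartheta_i^k$ and do the following.

1. For $n-1$ rounds, forward all entries of $\vartheta^k$ known so far to the neighbors. Every player then knows $\vartheta^k$.
2. Over $N$ rounds, collect samples $\xi_i^1,\dots,\xi_i^N$ and set $a_i=\vartheta_i^k-\frac\eta N\sum_{l=1}^N\nabla_{\theta_i}J_i(\xi_i^l;\vartheta^k)$.
3. Set $x_i^0=\vartheta_i^k$ and $z_i^0=0$. For $j=1,\dots,K$, use $2r$ rounds to compute
$$\begin{aligned}
y_i^j&=\sum_{l=1}^{j-1}l\,\hat g_i(x_i^l;x_i^{l-1})+j\,g_i(x_i^{j-1}),\qquad \zeta_i^j=\sum_{l=1}^{j-1}l\,z_i^l+j\,z_i^{j-1},\\
\lambda_i^j&=\frac{\tau}{2M^2}\Big[\big(\mathbf A^ry^j+s(\mathbf I-\mathbf A)\zeta^j\big)_i\Big]_+,\\
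x_i^j&=\arg\min_{x\in\Omega_i}\Big\{\tfrac12\|x-a_i\|^2+\big\langle(\mathbf A^r\lambda^j)_i,\hat g_i(x;x_i^{j-1})\big\rangle+\tfrac{\tau j}2\|x-x_i^{j-1}\|^2\Big\},\\
z_i^j&=\frac{\tau j\,z_i^{j-1}-s\big((\mathbf I-\mathbf A)\lambda^j\big)_i}{1+\tau j}.
\end{aligned}$$
4. Set $\bar x_i=Z^{-1}\sum_{j=1}^Kj\,x_i^j$ and $\vartheta_i^{k+1}=\bar x_i$.

---

With the linearized model, the update of $x_i^j$ is a single projection onto $\Omega_i$. A round then uses at most one stochastic gradient, one evaluation of $(g_i,\nabla g_i)$, one local projection, and one exchange. These are the resources used by Yan and Cao (2024).

If the start satisfies $g(\vartheta^1)\preceq-\chi\mathbf 1$ for a known $\chi>0$, the last step may be replaced by the following one.

**Step 4′.** Form $\bar x_i$ as in Step 4. Forward the values $g_i(\bar x_i)$ for $n-1$ rounds, compute $v=\|[g(\bar x)]_+\|$, and set $\vartheta_i^{k+1}=(\chi\bar x_i+v\vartheta_i^1)/(\chi+v)$.

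### 4.2 Performance Analysis

We use the two metrics of Yan and Cao (2024), together with a stricter measure of violation:

$$\mathcal R_i(T)=\sum_{t=1}^T\big(f_i(\theta_i^t)-f_i(\theta_i^*)\big),$$

$$\mathcal R_g(T)=\Big\|\Big[\sum_{t=1}^Tg(\theta^t)\Big]_+\Big\|\ \le\ \mathcal R_g^+(T):=\sum_{t=1}^T\|[g(\theta^t)]_+\|.$$

Every round counts toward $T$, including those spent communicating.

**Assumption 4.1.** There is $\lambda^*\in\mathbb R^m_+$ such that $\langle F^*,x-\theta^*\rangle+\langle\lambda^*,g(x)\rangle\ge0$ for all $x\in\Omega$.

**Assumption 4.2.** For all $\theta\in\Omega$,
$$\sum_i\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}\|\nabla_{\theta_i}J_i(\xi_i;\theta)-F_i(\theta)\|^2\le\sigma_0^2+\sigma_1^2\|\theta-\theta^*\|^2.$$

Assumption 4.1 is the existence of a multiplier, which Yan and Cao (2024, Section 4.1) also use. Slater's condition implies it but is not required. The algorithm needs no bound on $\lambda^*$. Assumption 4.2 follows from their variance assumption.

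**Theorem 4.3.** *Let Assumptions 2.1–2.5, 4.1 and 4.2 hold, and let $\kappa<\mu$.*

*(i) Under either schedule, for all $t\ge1$ and $T\ge2$, Algorithm 1 satisfies*

$$\mathbb E\|\theta^t-\theta^*\|^2=O(1/t),\qquad \mathbb E\sum_i|\mathcal R_i(T)|=O(\sqrt T),$$

$$\mathbb E\sum_i\mathcal R_i(T)\le O(\log T),\qquad \mathbb E\,\mathcal R_g^+(T)=O(\log T).$$

*The deployed decision changes $O(\log T)$ times.*

*(ii) Under Schedule II, only $O(\sqrt T\log^4T)$ of the first $T$ rounds involve communication, and*

$$\sup_T\mathbb E\,\mathcal R_g^+(T)=O(1),\qquad \limsup_{t\to\infty}\ t\,\mathbb E\|\theta^t-\theta^*\|^2\le(1+6\omega)\frac{\sigma_0^2}{(\mu-\kappa)^2}.$$

*(iii) With a strictly feasible start and Step 4′, statements (i) and (ii) remain true, and $g(\theta^t)\preceq0$ in every round of every run.*

*The implied constants depend only on $n,\beta,\alpha,L,D,B,G_g,\sigma_0,\sigma_1,\|F^*\|,\|\lambda^*\|,\omega$, on $H$ under Schedule II, and on $\chi$ in (iii).*

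The proof is in Appendix C. The bounds have no explicit dependence on the dimensions $d_i$. Since the proximal model has $H=0$, part (ii) covers every constraint allowed by Assumption 2.5 when players can solve their own local convex subproblems.

## 5 Lower Bounds

In this section an algorithm may be centralized and randomized. It knows all $J_i$, $g_i$ and $\Omega_i$, and chooses $\theta^t\in\Omega$ from the earlier samples.

**Theorem 5.1.** *Fix a horizon $T$ and an algorithm. There are games satisfying Assumptions 2.1–2.5, 4.1 and 4.2 with the following properties.*

*(i) In a two-player scalar game, $\mathbb E\max\{\mathcal R_1(T),\mathcal R_2(T),\mathcal R_g(T)\}\ge\sqrt T/12$.*

*(ii) In a three-player game, $\max\{\mathbb E\mathcal R_1(T),\mathbb E\mathcal R_2(T),\mathbb E\mathcal R_g(T)\}\ge\sqrt T/3840$.*

*In (i) and (ii), $\kappa=0$, there is one affine and strictly feasible constraint, and the assumptions hold with absolute constants.*

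*(iii) Given $0\le\kappa<\mu$ and $\sigma_0>0$, there are scalar one-player games with these parameters in which, respectively,*
$$\mathbb E|\theta^T-\theta^*|^2\ge\frac{\sigma_0^2}{\alpha^2(T-1)+\pi^2\sigma_0^2}\quad\text{and}\quad\mathbb E\mathcal R_1(T)\ge\frac{\mu\sigma_0^2}{2\alpha^2}\log\Big(1+\frac{\alpha^2T}{\pi^2\sigma_0^2}\Big).$$

*(iv) Given any $\mu$, $\mathbf P$ and $(b_i)$ with $\kappa\ge\mu$, there is a game with these parameters and a unique PSE in which $\mathbb E\sum_i\mathcal R_i(T)\ge\mu T/4$. The other constants in the assumptions do not depend on $T$.*

The proof is in Appendix D. Parts (i) and (ii) show that the order $\sqrt T$ is optimal whether the expectation is taken after or before the maximum. Part (iii) matches the logarithmic total regret and the constant $\sigma_0^2/(\mu-\kappa)^2$. Part (iv) shows that no weaker condition on $(\mu,\mathbf P,(b_i))$ can replace $\kappa<\mu$.

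**Conclusions:** Private coupled constraints and neighbor communication do not change the minimax order of regret or estimation error in these games, and the optimal orders are compatible with bounded or zero violation. Two points remain open. We have not shown that logarithmic violation is necessary for linearized nonsmooth constraints without a strictly feasible start. Also, Theorem 5.1(ii) uses a dimension proportional to $T$, so it matches our dimension-free upper bound but does not settle $\max_i\mathbb E\mathcal R_i$ in fixed dimension.

## A Related Work

**Performative games.** Assumption 2.2 originates with Wang et al. (2023). Mahrous and Di Pietro (2026) give a sharp spectral threshold for unconstrained agents who interact only through the data, with a two-point lower bound above it. Our threshold concerns a different class, where costs are directly coupled and monotonicity is assumed jointly. Cutler et al. (2024) prove asymptotic optimality of centralized stochastic approximation with decision-dependent data.

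**Shared constraints.** Lu et al. (2020) study the online game to which Yan and Cao (2024) compare their rate. Franci and Grammatico (2020) prove convergence for stochastic games with affine constraints and partial-decision information. Tatarenko et al. (2026) obtain last-iterate rates for nonlinear shared constraints through a hierarchical reformulation. Boob et al. (2023a) treat centralized monotone problems with functional constraints.

**Techniques.** Holding a deployment fixed while sampling follows Mendler-Dünner et al. (2020) and Drusvyatskiy and Xiao (2023). Growing batches for Nash problems appear in Lei and Shanbhag (2022). Step 3 adapts the accelerated primal-dual method of Chambolle and Pock (2011) and the constraint linearization of Boob et al. (2023b), with an optimistic dual update as in Rakhlin and Sridharan (2013). Laplacian auxiliary variables appear in Yi and Pavel (2019), and repeated averaging within accelerated steps in Yazdandoost Hamedani and Aybat (2019). Mixing with a strictly feasible point is a standard device.

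The additional step here is to bound both the projection error and the infeasibility relative to the PSE itself (Lemmas C.1 and C.2). The projection subproblems therefore need no multipliers, and the violation shrinks with the statistical error.

The lower bounds use testing arguments (Tsybakov, 2009), the van Trees inequality (Gill and Levit, 1995), and limited independence from linear codes (Alon et al., 1986). Hiding a functional on a high-dimensional packing is an idea from functional estimation (Nemirovski, 2000).

**The earlier algorithm.** Take $\Omega_i=[-1,1]$, $J_i=\frac12(\theta_i-3)^2$ and $g_i(\theta_i)=\theta_i$. All assumptions hold, with $\theta^*=0$ and $\lambda^*=3$. The updates printed by Yan and Cao (2024) become

$$\theta_i^{t+1}=P_{[-1,1]}\big[\theta_i^t-\gamma_t(\theta_i^t-3+\gamma_t\lambda_i^t)\big],\qquad\lambda_i^{t+1}=\Big[(1-\gamma_t^2)\sum_ja_{ij}\lambda_j^t+\gamma_t\theta_i^t\Big]_+,$$

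with $\lambda_i^1=0$. For nonincreasing $\gamma_t\le1$, induction gives $\gamma_t\lambda_i^t\le1$. Starting from $\theta_i^1=1$, the decisions therefore stay at $1$, and $\mathcal R_g(T)=nT$. The gap in their argument is that the multiplier in their fixed-point equation scales as $1/\gamma_t$ but is treated as a constant.

## B Existence and Uniqueness of PSE, and Distance to NE

*Proof of Theorem 3.2.* Let $x_i=\|\theta_i-\theta_i'\|$. By Assumptions 2.2 and 2.4, replacing $\mathcal D_i(\theta)$ by $\mathcal D_i(\theta')$ changes the expectation of $\nabla_{\theta_i}J_i(\xi_i;\theta')$ by at most $b_i(\sum_jp_{ij}x_j^2)^{1/2}$ in norm. Averaging Assumption 2.1 over the distributions at $\theta$ then gives

$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge\mu\|x\|^2-\sum_ib_ix_i\Big(\sum_jp_{ij}x_j^2\Big)^{1/2}\ge\alpha\|\theta-\theta'\|^2.$$

The same decomposition gives $\|F_i(\theta)-F_i(\theta')\|\le L_i(1+\varepsilon_i)\|\theta-\theta'\|$. A continuous, strongly monotone variational inequality on a nonempty closed convex set has exactly one solution (Facchinei and Pang, 2003, Theorem 2.3.3(b)).

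For a unit vector $x$, Cauchy–Schwarz bounds the objective defining $\kappa$ by $(\sum_jx_j^2\sum_ib_i^2p_{ij})^{1/2}$. This proves the first inequality in (2). The second moves the maximum inside the sum, and the third is $\|\cdot\|_2\le\|\cdot\|_1$. ∎

*Proof of Corollary 3.3.* Assumption 2.2 gives
$$\big|\mathrm{PR}_i(x,\theta^{\rm ne}_{-i})-\mathbb E_{\mathcal D_i(\theta^{\rm ne})}J_i(\xi_i;x,\theta^{\rm ne}_{-i})\big|\le G_i\varepsilon_i\sqrt{p_{ii}}\,\|x-\theta_i^{\rm ne}\|.$$
Let $e=\theta^*-\theta^{\rm ne}$. Taking directional derivatives along $e_i$ and summing, the NE condition yields
$$0\le\langle F(\theta^{\rm ne}),e\rangle+\Big(\sum_iG_i^2\varepsilon_i^2p_{ii}\Big)^{1/2}\|e\|.$$
Finally, $\langle F(\theta^{\rm ne}),e\rangle\le\langle F^*,e\rangle-\alpha\|e\|^2\le-\alpha\|e\|^2$. ∎

## C Convergence of Algorithm 1

We first state two deterministic lemmas about a single epoch. Write $u=(x,z)$ and $u^j=(x^j,z^j)$, and define

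$$h^j(u)=\mathbf A^r\mathrm{col}\big(\hat g_i(x_i;x_i^{j-1})\big)+s(\mathbf I-\mathbf A)z,\qquad S_j=\sum_{l=1}^jl\,h^l(u^l),\qquad\Delta_j=\|u^j-u^{j-1}\|,$$

$$V=\frac1Z\Big(\frac{\|[S_K]_+\|^2}{M^2}+\sum_{j=1}^Kj^2\Delta_j^2\Big),\qquad w=a-\theta^*+\eta F^*,\qquad\bar e=\bar x-\theta^*.$$

**Lemma C.1.** *In every epoch,*
$$(1-3\tau)\|\bar e\|^2+2\eta\langle F^*,\bar e\rangle+\frac\tau2V\le\|w\|^2+\iota,\qquad\text{where}\quad\iota:=\frac{D^2}Z+\frac{2nB^2\beta^{2r}}{s^2(1-\beta)^2}.$$

**Lemma C.2.** *In every epoch and for every $\epsilon>0$, the quantity $v=\|[g(\bar x)]_+\|$ satisfies*
$$v\le\epsilon V+\Gamma(\epsilon),\qquad\text{where}\quad\Gamma(\epsilon):=\frac n{\epsilon Z}\Big(M^2+G_g^2\min\{K,H/\epsilon\}\Big).$$

*Proof of Theorem 4.3.* A subscript $k$ denotes the epoch, and $e_k=\vartheta^k-\theta^*$. All $o(1)$ terms are deterministic and depend only on the constants listed in the theorem.

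**One epoch.** Put $\Lambda=1+\|\lambda^*\|$ and $\epsilon_0=\tau/(8\eta\Lambda)$. Assumption 4.1 and Lemma C.2 give
$$2\eta\langle F^*,\bar e_k\rangle\ge-2\eta\Lambda v_k\ge-\tfrac\tau4V_k-2\eta\Lambda\Gamma_k(\epsilon_0).$$
Insert this into Lemma C.1 and recall that $3\tau=\omega q$. We obtain

$$(1-\omega q)\|\bar e_k\|^2+\tfrac\tau4V_k\le\|w_k\|^2+\delta_k,\qquad\delta_k:=\iota_k+2\eta\Lambda\Gamma_k(\epsilon_0). \tag{A1}$$

Under Schedule I, we have $Z\ge N^2/2$, $M^2=O(N)$ and $K=s^2=N$. Hence $\delta_k$ and $\Gamma_k(1)$ are $O(1/N_k)$.

Under Schedule II, we have $\beta^r\le1/N$, $M=O(1)$ and $Z\ge\frac12N\log^6N$. Hence

$$\delta_k=o(1/N_k),\qquad\Gamma_k(\epsilon)=O\Big(\frac1{\epsilon^2N_k\log^6N_k}\Big)\quad\text{uniformly for }0<\epsilon\le1. \tag{A2}$$

We claim that, with either Step 4 or Step 4′, for all sufficiently large $k$,

$$(1-\omega q)\|e_{k+1}\|^2\le(1+o(1))(\|w_k\|^2+\delta_k). \tag{A3}$$

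For Step 4 this is immediate from (A1). For Step 4′, convexity gives
$$g(\vartheta^{k+1})\preceq\frac{\chi v_k-v_k\chi}{\chi+v_k}\mathbf 1=0,$$
which proves the feasibility statement in (iii). Moreover, $\|e_{k+1}-\bar e_k\|\le Dv_k/\chi$.

Let $\gamma_k=n(M^2+G_g^2K)/Z$, which tends to zero under both schedules. Since $\Gamma_k(\epsilon)\le\gamma_k/\epsilon$, optimizing $\epsilon$ in Lemma C.2 gives $v_k^2\le4\gamma_kV_k$. By Young's inequality,
$$\|e_{k+1}\|^2\le(1+\sqrt{\gamma_k})\Big(\|\bar e_k\|^2+\frac{4D^2\sqrt{\gamma_k}}{\chi^2}V_k\Big).$$
Thus (A3) follows from (A1) once $4D^2\sqrt{\gamma_k}/\chi^2\le\tau/4$.

**Error recursion.** Conditionally on the past, $w_k$ equals $e_k-\eta(F(\vartheta^k)-F^*)$ plus $\eta$ times an average of $N_k$ independent centered vectors. Theorem 3.2, Assumption 4.2 and the identity $\eta^2L^2=\omega q$ give

$$\mathbb E\|w_k\|^2\le\Big(1-2q+\omega q+\frac{\eta^2\sigma_1^2}{N_k}\Big)\mathbb E\|e_k\|^2+\frac{\eta^2\sigma_0^2}{N_k}. \tag{A4}$$

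Set $Y_k=N_k\mathbb E\|e_k\|^2$, so that $Y_k\le N_kD^2$. Since $N_{k+1}/N_k\to1+q$, (A3) and (A4) imply, for large $k$,

$$\Big(\frac{1-\omega q}{1+q}+o(1)\Big)Y_{k+1}\le\big(1-2q+\omega q+o(1)\big)Y_k+\eta^2\sigma_0^2+N_k\delta_k.$$

Both limiting coefficients are positive because $q\le\omega\le1/4$. Since $(1-\omega q)/(1+q)\ge1-q-\omega q$, the left one exceeds the right one by at least $q(1-2\omega)$. Therefore

$$Y_k=O(1),\qquad\limsup_kY_k\le\frac{\eta^2\sigma_0^2+\limsup_kN_k\delta_k}{q(1-2\omega)}. \tag{A5}$$

**From epochs to rounds.** Epoch $k$ has $\ell_k=N_k+2r_kK_k+O(n)$ rounds. Hence $\ell_k/N_k$ tends to $3$ under Schedule I and to $1$ under Schedule II. For $T_k=\sum_{l\le k}\ell_l$, the ratio $T_k/N_k$ tends to $3(1+q)/q$ and $(1+q)/q$, respectively.

If round $t$ lies in epoch $k$, then
$$t\,\mathbb E\|\theta^t-\theta^*\|^2\le(T_k/N_k)Y_k=O(1).$$
Under Schedule II, (A2) and (A5) bound the limit superior by
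$$\frac{(1+q)\eta^2\sigma_0^2}{q^2(1-2\omega)}\le\frac{1+\omega}{1-2\omega}\cdot\frac{\sigma_0^2}{\alpha^2}\le(1+6\omega)\frac{\sigma_0^2}{\alpha^2}.$$

An epoch $k\ge2$ that starts by round $T$ has $N_{k-1}\le T$. So there are $O(\log T)$ such epochs, each with $N_k=O(T)$. Under Schedule II they use $\sum_kO(\sqrt{N_k}\log^4N_k)=O(\sqrt T\log^4T)$ communication rounds.

**Constraint violation.** By (A4) and (A5), $\mathbb E\|w_k\|^2=O(1/N_k)$. Then (A1) gives $\mathbb EV_k=O(1/N_k)$, and Lemma C.2 with $\epsilon=1$ gives $\mathbb Ev_k=O(1/N_k)$.

Epoch $k+1$ contributes at most $\ell_{k+1}v_k$ to $\mathcal R_g^+$, and the first epoch contributes $O(1)$. Hence $\mathbb E\mathcal R_g^+(T)=O(\log T)$.

Under Schedule II, take $\epsilon=\log^{-2}N_k$ instead. By (A2),
$$\ell_{k+1}\mathbb Ev_k=O(\log^{-2}N_k)=O(k^{-2}),$$
which is summable over $k$.

**Regret.** The function $f_i$ is convex and $L$-smooth, with $\nabla f_i(\theta_i^*)=F_i^*$. Thus

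$$0\le f_i(\theta_i^t)-f_i(\theta_i^*)-\langle F_i^*,\theta_i^t-\theta_i^*\rangle\le\tfrac L2\|\theta_i^t-\theta_i^*\|^2. \tag{A6}$$

It follows that
$$\mathbb E\sum_i|\mathcal R_i(T)|\le\sum_{t\le T}\Big(\|F^*\|\,\mathbb E\|\theta^t-\theta^*\|+\tfrac L2\mathbb E\|\theta^t-\theta^*\|^2\Big)=O(\sqrt T).$$

For the total regret, Lemma C.1 gives
$$2\eta\,\mathbb E\langle F^*,\bar e_k\rangle\le\mathbb E\|w_k\|^2+\iota_k=O(1/N_k).$$
Under Step 4′, replacing $\bar e_k$ by $e_{k+1}$ changes the expected inner product by at most $\|F^*\|D\,\mathbb Ev_k/\chi=O(1/N_k)$. By (A6), each epoch therefore contributes at most $O(1)$ to $\mathbb E\sum_i\mathcal R_i(T)$. This includes an incomplete last epoch, because the bound holds round by round. The total is at most $O(\log T)$. ∎

### C.1 Proof of Lemma C.1

**A feasible comparator.** Let $\mathbf g^*=\mathrm{col}(g_i(\theta_i^*))$, and let $\Pi$ be the orthogonal projection onto vectors with $n$ equal blocks. The vector $(\Pi-\mathbf A^r)\mathbf g^*$ lies in $\ker\Pi$ and has norm at most $\beta^r\sqrt nB$. On $\ker\Pi$, the matrix $\mathbf I-\mathbf A$ has an inverse of norm at most $1/(1-\beta)$. Hence there is $z^\circ$ with

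$$s(\mathbf I-\mathbf A)z^\circ=(\Pi-\mathbf A^r)\mathbf g^*,\qquad\|z^\circ\|\le\frac{\beta^r\sqrt nB}{s(1-\beta)}.$$

Put $u^\circ=(\theta^*,z^\circ)$. The entries of $\mathbf A^r$ are nonnegative, and every block of $\Pi\mathbf g^*$ equals $g(\theta^*)/n$. By (4), $h^j(u^\circ)\preceq\Pi\mathbf g^*\preceq0$ for every $j$.

**Primal step.** Let $\phi(u)=\frac12\|x-a\|^2+\frac12\|z\|^2$ and $\rho_j=\|u^j-u^\circ\|^2$. By symmetry of $\mathbf A$, the point $u^j$ minimizes
$$\phi(u)+\langle\lambda^j,h^j(u)\rangle+\tfrac{\tau j}2\|u-u^{j-1}\|^2$$
over $\Omega\times\mathbb R^{nm}$. This function is $(1+\tau j)$-strongly convex. Compare its values at $u^j$ and $u^\circ$, use $\langle\lambda^j,h^j(u^\circ)\rangle\le0$, and multiply by $j$:

$$j\big(\phi(u^j)-\phi(u^\circ)\big)+j\langle\lambda^j,h^j(u^j)\rangle+\frac{\tau j^2}2\Delta_j^2+\frac{j+\tau j^2}2\rho_j\le\frac{\tau j^2}2\rho_{j-1}. \tag{A7}$$

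**Dual step.** The function $\Psi(S)=\frac\tau{4M^2}\|[S]_+\|^2$ is convex, and its gradient is $\frac{\tau}{2M^2}$-Lipschitz. Step 3 sets $\lambda^j=\nabla\Psi(\tilde S_j)$, where $\tilde S_j=S_{j-1}+jh^j(u^{j-1})$. By (4) and $\|\mathbf I-\mathbf A\|\le2$, we have $\|S_j-\tilde S_j\|\le jM\Delta_j$. Smoothness and convexity give, respectively,

$$\Psi(S_j)\le\Psi(\tilde S_j)+\langle\lambda^j,S_j-\tilde S_j\rangle+\tfrac\tau4j^2\Delta_j^2,\qquad\Psi(S_{j-1})\ge\Psi(\tilde S_j)+\langle\lambda^j,S_{j-1}-\tilde S_j\rangle.$$

Subtracting yields

$$\Psi(S_j)-\Psi(S_{j-1})\le j\langle\lambda^j,h^j(u^j)\rangle+\tfrac\tau4j^2\Delta_j^2. \tag{A8}$$

**Summation.** For $j\ge1$ we have $j+\tau j^2\ge\tau(j+1)^2+(1-3\tau)j$. Combine (A7) with (A8) and sum over $j$, using $\Psi(S_0)=0$:

$$\sum_{j=1}^Kj\Big(\phi(u^j)-\phi(u^\circ)+\frac{1-3\tau}2\rho_j\Big)+\frac\tau4ZV\le\frac\tau2\rho_0.$$

Multiply by $2/Z$ and apply Jensen's inequality to the $x$-components. Since $\rho_0\le D^2+\|z^\circ\|^2$ and $\tau\le1\le Z$, we obtain

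$$\|\bar x-a\|^2-\|\theta^*-a\|^2+(1-3\tau)\|\bar e\|^2+\frac\tau2V\le\frac{D^2}Z+2\|z^\circ\|^2\le\iota.$$

The lemma now follows from
$$\|\bar x-a\|^2-\|\theta^*-a\|^2=\|\bar e-w\|^2-\|w\|^2+2\eta\langle F^*,\bar e\rangle.\qquad∎$$

### C.2 Proof of Lemma C.2

Let $c_j=\sum_i\big(g_i(x_i^j)-\hat g_i(x_i^j;x_i^{j-1})\big)$. The columns of $\mathbf A^r$ sum to one and those of $\mathbf I-\mathbf A$ sum to zero. By convexity,
$$Zg(\bar x)\preceq\sum_jj\,g(x^j)=\sum_i(S_K)_i+\sum_jj\,c_j.$$
Consequently,
$$Zv\le\sqrt n\,\|[S_K]_+\|+\sum_jj\|c_j\|.$$

By Young's inequality, the first term is at most $\epsilon\|[S_K]_+\|^2/M^2+nM^2/(4\epsilon)$. For the others, (4) gives $\|c_j\|\le\min\{2\sqrt nG_g\Delta_j,\ \frac H2\Delta_j^2\}$. There are two cases.

- If $j\ge H/\epsilon$, the second bound gives $j\|c_j\|\le\epsilon j^2\Delta_j^2$.
- If $j<H/\epsilon$, the first bound gives $j\|c_j\|\le\epsilon j^2\Delta_j^2+nG_g^2/\epsilon$.

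The second case occurs for at most $\min\{K,H/\epsilon\}$ indices. Summing and dividing by $Z$ proves the lemma. ∎

## D Proof of the Lower Bounds

We use the following elementary fact. If $U_0,U_1\ge0$ are functions of the decision sequence and $U_0+U_1\ge c$ pointwise, then

$$\mathbb E_{\mathbb P_0}U_0+\mathbb E_{\mathbb P_1}U_1\ge c\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big). \tag{A9}$$

This follows by integrating against the minimum of the two densities. We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Scalar decisions range over $[-1,1]$ throughout.

### D.1 Proof of Theorem 5.1(i)

Take
$$J_1=\tfrac12\theta_1^2-\xi\theta_1,\qquad J_2=\tfrac12\theta_2^2-\theta_2,\qquad g(\theta)=\theta_1+\theta_2.$$
Let $\xi\sim\mathcal N(1+2x,1)$, where $x\in\{0,\delta\}$ and $\delta=1/(2\sqrt T)$. The PSE is $(x,-x)$, with $\lambda^*=1+x$. Write $\Sigma_i=\sum_{t\le T}\theta_i^t$. Since $f_i'(\theta_i^*)=-\lambda^*$, convexity and the definition of $\mathcal R_g$ give

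$$\mathcal R_1\ge(1+x)(Tx-\Sigma_1),\qquad\mathcal R_2\ge(1+x)(-Tx-\Sigma_2),\qquad\mathcal R_g\ge\Sigma_1+\Sigma_2. \tag{A10}$$

Let $U_x=\max\{\mathcal R_1,\mathcal R_2,\mathcal R_g\}\ge0$ in game $x$. Then $U_0\ge-\Sigma_2$, $U_0\ge\Sigma_1+\Sigma_2$ and $U_\delta\ge T\delta-\Sigma_1$. Adding these gives $2U_0+U_\delta\ge T\delta$.

The two sample laws have KL divergence $2T\delta^2=1/2$. By (A9), $2\mathbb E_0U_0+\mathbb E_\delta U_\delta\ge\sqrt T/4$, so one of the two expectations is at least $\sqrt T/12$. ∎

### D.2 Proof of Theorem 5.1(ii)

We construct two priors that produce exactly the same law of observations but divide the resource differently at equilibrium.

**Two indistinguishable families.** Let $d=16T$. The number of vectors in $\mathbb F_2^d$ of weight at most $T$ is at most $(16e)^T<44^T$. Draw a uniformly random binary matrix with $8T+1$ rows and $d$ columns, and consider two events.

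- Some nontrivial combination of rows has weight at most $T$. This has probability at most $2(44/256)^T$.
- Some nonzero vector of weight at most $T$ is orthogonal to the first $8T$ rows. This has probability at most $(44/256)^T$.

These probabilities sum to less than one, so we can fix a matrix for which neither event occurs. Let $C_0$ be the span of its first $8T$ rows, and let $C_1$ be the translate of $C_0$ by the last row. Regard both as subsets of $\{\pm1\}^d$.

The two sets are disjoint, and distinct words in their union differ in more than $T$ places. Any $T$ columns of the first $8T$ rows are linearly independent. Hence a uniform word of either set is uniformly distributed on any $T$ coordinates.

For a word $w$, let $\xi=w_I\mathbf e_I$, where $I$ is uniform on $[d]$ and $\mathbf e_I$ is a coordinate vector. Then $\mathbb E\xi=w/d$ and $\|\xi\|=1$. Since $T$ samples involve at most $T$ coordinates of $w$, their joint law is the same under the uniform priors on $C_0$ and $C_1$.

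**The game.** Put $\delta=1/(16\sqrt T)$. The points $w/d$, for $w\in C_0\cup C_1$, are more than $2\delta$ apart. Define

$$\varphi(y)=\sum_{w\in C_1}\Big(1-\frac{\|y-w/d\|^2}{\delta^2}\Big)_+^2,\qquad\psi(\theta_1,y)=\frac{\delta^2}{20}\sin(\theta_1/\delta)\,\varphi(y).$$

The summands of $\varphi$ have disjoint supports. Thus $0\le\varphi\le1$, $\|\nabla\varphi\|\le2/\delta$, and $\nabla\varphi$ is $8/\delta^2$-Lipschitz. The diagonal blocks of the Hessian of $\psi$ have norm at most $8/20$ almost everywhere, and the off-diagonal block has norm at most $2/20$. So $\nabla\psi$ is $\frac12$-Lipschitz.

Let $\Omega_3$ be the unit ball of $\mathbb R^d$, keep $g(\theta)=\theta_1+\theta_2$, and set

$$J_1=\tfrac12\theta_1^2-\theta_1-\psi(\theta_1,\theta_3),\qquad J_2=\tfrac12\theta_2^2-\theta_2,\qquad J_3=\tfrac12\|\theta_3-\xi\|^2.$$

These functions do not depend on the hidden word. The assumptions hold with $\mu=1/2$, $L_i=3/2$, $\varepsilon_i=\sigma_1=0$ and $\sigma_0=G_g=B=1$.

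The PSE is $(x,-x,w/d)$, with $\lambda^*=1+x$, where $x$ solves
$$2x=\frac\delta{20}\cos(x/\delta)\,\varphi(w/d).$$
For $w\in C_0$ we have $\varphi(w/d)=0$, so $x=0$. For $w\in C_1$ we have $\varphi(w/d)=1$, and the intermediate value theorem gives a common root $x_1\in[\delta/80,\delta/40]$. In particular, $\lambda^*$ and $\|F^*\|$ are at most $2$, and (A10) applies.

**The bound.** Suppose that $\mathbb E\mathcal R_1$, $\mathbb E\mathcal R_2$ and $\mathbb E\mathcal R_g$ are at most $U$ for every word. Then $U\ge0$. The prior means $\bar\Sigma_i$ of $\Sigma_i$ are the same under both priors. Averaging (A10) over $C_0$ gives
$$-\bar\Sigma_2\le U,\qquad\bar\Sigma_1+\bar\Sigma_2\le U.$$
Averaging over $C_1$ gives $Tx_1-\bar\Sigma_1\le U$. Adding the three inequalities yields $3U\ge Tx_1\ge\sqrt T/1280$. ∎

### D.3 Proof of Theorem 5.1(iii)

Take $g\equiv0$, $J=\frac\mu2(\theta-\xi)^2$, and
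$$\xi\sim\mathcal N\Big(\frac{\kappa\theta+\alpha x}\mu,\ \frac{\sigma_0^2}{\mu^2}\Big),\qquad x\in[-1,1].$$
Then $L_1\varepsilon_1=\kappa$, $F(\theta)=\alpha(\theta-x)$, $\theta^*=x$, and $\mathcal R_1(T)=\frac\mu2\sum_t(\theta^t-x)^2$. After subtracting the known shift $\kappa\theta^t/\mu$, the samples are independent, each with Fisher information $I=\alpha^2/\sigma_0^2$ about $x$.

Give $x$ the density $\cos^2(\pi x/2)$, which vanishes at $\pm1$ and has Fisher information $\pi^2$. The van Trees inequality (Gill and Levit, 1995) states that every estimator based on $t-1$ such samples has Bayes mean-square error at least $1/((t-1)I+\pi^2)$. Taking $t=T$ proves the first claim. Summing over $t$ and comparing with $\int_0^T(Iu+\pi^2)^{-1}du$ proves the second. ∎

### D.4 Proof of Theorem 5.1(iv)

Let $x$ attain the maximum defining $\kappa$, and put $r_i=(\sum_jp_{ij}x_j^2)^{1/2}$. Define
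$$Q_{ij}=\frac{\mu b_ip_{ij}x_j}{\kappa r_i},$$
with row $i$ equal to zero if $r_i=0$. The vector $v=Qx$ satisfies $x^\top v=\mu$. Hence the skew-symmetric matrix $W=vx^\top-xv^\top$ satisfies $(\mu\mathbf I+W)x=v$.

Let $\bar L=\mu+2\|W\|$ and $\nu\in(0,1)$. Consider two games, indexed by $\pm$, with $g\equiv0$, independent samples, and

$$J_i=\frac\mu2\theta_i^2+\theta_i(W\theta)_i-\bar L\xi_i\theta_i,\qquad\xi_i\sim\mathcal N\Big(\frac{(1-\nu)(Q\theta)_i\pm\nu v_i}{\bar L},\ 1\Big).$$

Assumptions 2.1, 2.4 and 4.2 hold with modulus $\mu$, $L_i=\bar L$, $\sigma_0^2=n\bar L^2$ and $\sigma_1=0$. By Cauchy–Schwarz, Assumption 2.2 holds with
$$\varepsilon_i'=\frac{(1-\nu)\mu b_i}{\kappa\bar L}.$$
Since $\kappa\ge\mu$, it also holds with the prescribed values $\varepsilon_i=b_i/\bar L$.

The index computed from $(\varepsilon_i')$ is $(1-\nu)\mu<\mu$, so each game has a unique PSE by Theorem 3.2. Substitution gives $F(\pm x)=0$. The PSE is therefore $\pm x$, with $\lambda^*=0$, and the total regrets are
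$$U_\pm=\frac\mu2\sum_{t\le T}\|\theta^t\mp x\|^2.$$
Since $\|x\|=1$, we have $U_++U_-\ge\mu T$ pointwise.

By the chain rule, the KL divergence between the two trajectory laws is at most $2T\nu^2\|v\|^2/\bar L^2$. Choose $\nu$ so that this is at most $1/2$. Then (A9) gives $\mathbb E_+U_++\mathbb E_-U_-\ge\mu T/2$, so one of the two games has expected total regret at least $\mu T/4$. ∎
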